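# Cascading Bandits with Two-Level Feedback and Unknown Success Curves

Claude

*Autonomous unpublished manuscript*

***Abstract*—Before a handover, candidate cells are measured at a cost, but success or failure is observed only for the selected cell. Existing regret bounds for such two-level feedback require the success probability to be a parametric function of the measurement. We allow an arbitrary unknown nondecreasing curve for each arm, together with arbitrary constraints on which arms may be examined and selected. We first show that the offline problem depends on each curve only through its partial integrals. We then give an online algorithm that acts on the ranks of the measurements. With $K$ independent arms and at most $m$ selections per step, its regret against the best adaptive policy is $\tilde O(\sqrt{mKT})$. If the measurements are vectors and each curve acts on an unknown score from a class of VC dimension $d$, a second algorithm has regret $\tilde O(K\sqrt{dT})$. Both rates are minimax optimal up to logarithmic factors. Neither needs a smoothness, margin or density condition.**

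***Index Terms*—Cascading bandits, Pandora's box, nonparametric bandits, sequential ranks, minimax regret.**

## I. Introduction

Cost-aware cascading bandits describe a user who measures candidate base stations one at a time and pays for each measurement [2]. Cheng, Huang, Shen and Yang [1] added a second level of feedback: the attempted handover may fail, and its outcome is seen only for the selected station. They proved logarithmic regret when the success probability is zero below a known signal threshold and constant above it.

A network usually knows much less. A stronger signal helps, but the curve from signal strength to success is unknown and differs between stations. The network must therefore learn whom to measure, when to stop, and how to compare readings from different stations. We determine the regret of learning all three together.

Earlier results leave this question open. When an examination reveals the reward itself, $\tilde O(\sqrt{KT})$ regret is known for Pandora's box [3] and the prophet problem [4]. Following [5], the same rate, multiplied by the range of the net reward, has been proved for broad classes of adaptive problems [6]–[8]. All of these take the reward to be a known function of the observed values. Belloni, Chen and Wei [9] obtain $\tilde O(\sqrt T)$ regret for a contextual Pandora's box with two-level feedback, assuming generalized linear models with known links. Without costly examination, unknown monotone curves have been studied when all arms share one curve and one linear score [10], and when the arms share their covariates [11], [12]. In the latter case the minimax regret is already of order $T^{2/3}$ for two arms and a scalar covariate [11].

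There are two obstacles. A monotone curve can be estimated only at the rate $n^{-1/3}$, which suggests $T^{2/3}$ regret here too. Moreover, the probability of seeing one arm's outcome depends on the unknown distributions of all the other arms.

This paper makes three contributions. First, for scalar measurements we prove a regret bound of $\tilde O(\sqrt{mKT})$ under every examination and selection protocol. For $m=1$, learning the list, the stopping rule and $K$ nonparametric curves thus costs no more than an ordinary $K$-armed bandit, up to logarithms. The algorithm runs in polynomial time given an offline planner. Even for known curves, the bound replaces the range factor of [6]–[8] by $\sqrt m$ for the additive rewards considered here. Second, for vector measurements with unknown scores, including arm-specific single-index models, we prove a bound of $\tilde O(K\sqrt{dT})$. Finally, we give matching lower bounds, which show that the change from $\sqrt K$ to $K$ is unavoidable.

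Several tools are borrowed. Describing a policy by its conditional selection probabilities, and ironing, come from Myerson [13]. The independence of sequential ranks is classical and underlies conformal prediction [14]. Feeding a rule with surrogate inputs of known distribution is a device from mechanism design [15], [16]. We also use implicit exploration [17], its pessimistic interpretation [18], and the epoch-based exploration and sparsification ideas of [19].

## II. Two-Level Model with Unknown Curves

There are $K$ arms and a known horizon $T\ge3$. In step $t$, arm $i$ carries a triple $(X_{i,t},Y_{i,t},C_{i,t})$ consisting of a status, an outcome in $[0,1]$ and a cost in $[0,1]$. The triples are independent across arms and i.i.d. across steps, with unknown laws. Dependence within a triple is arbitrary. Let $\nu_i$ be the law of the status, $c_i$ the mean cost, and $q_i(x)=\mathbb E[Y_{i,t}\mid X_{i,t}=x]$.

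The agent may *examine* an arm, which reveals its status at once, or *commit* to an arm it has examined. A known *protocol* lists the action sequences allowed in a step. We require only that the empty sequence is allowed, that no action is repeated, and that there are at most $m$ commitments, where $1\le m\le K$. Examples include the following.

- The agent examines arms in any order, and may end the step by committing to the arm just examined. With curves that are zero below a known threshold and constant above it, this is the setting of [1].
- Fixing the order gives the prophet protocol. Allowing commitment to any one examined arm gives the Pandora's box protocol.
- Measurement budgets, precedence constraints, and matroid or matching constraints may be imposed in any combination.

Let $I_{i,t}$ and $A_{i,t}$ indicate examination of, and commitment to, arm $i$. At the end of the step the agent sees the costs of the examined arms and the outcomes of the committed arms. The net reward and the regret are

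$$r_t=\sum_i\big(A_{i,t}Y_{i,t}-I_{i,t}C_{i,t}\big),\qquad R(T)=Tr^*-\mathbb E\sum_{t=1}^T r_t .$$

Here $r^*$ is the supremum of the expected one-step net reward over all adaptive policies that know the laws.

**Assumption 1** *For each arm, $q_i=\phi_i\circ f_i^*$, where $\phi_i$ is an unknown nondecreasing function and $f_i^*$ belongs to a known class $\mathcal F$ of real-valued scores.*

In the *scalar case*, statuses are real and $\mathcal F$ contains only the identity.

To break ties, we attach an independent uniform tag to each status and regard it as part of the status. A score $f$ then orders statuses by score first and by tag second; we write $\succeq_f$ for this order. The *quantile* $U_i^f(x)=\nu_i\{x':x'\succeq_f x\}$ is uniform on $[0,1]$ under $\nu_i$. Small quantiles correspond to high scores.

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants, and $\Lambda=10\ln(2KT)$.

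## III. Optimal Offline Policy

Let $\mathbb G=\{1/T,2/T,\dots,1\}$, and write $\langle h\rangle=\frac1T\sum_{p\in\mathbb G}h(p)$. A *report policy* obeys the protocol, but on examining an arm it sees only a report in $\mathbb G$. Its *profile* $z=(o_i,a_i)_{i\in[K]}$ is computed under independent uniform reports:

- $o_i$ is the probability that it examines arm $i$;
- $a_i(p)$ is the probability that it commits to arm $i$, given that the report of arm $i$ is $p$.

We extend $a_i$ to $[0,1]$ by rounding up to $\mathbb G$, and set $a_i(u)=0$ for $u>1$.

There are finitely many deterministic report policies, so the profiles form a polytope. Let $\mathcal Z$ be the subpolytope on which every $a_i$ is nonincreasing. The decision to examine an arm does not depend on its own report, so $a_i\le o_i$. Each $z\in\mathcal Z$ therefore has weights $\mu_i(p)\ge0$ such that

$$a_i(u)=\sum_{p\in\mathbb G}\mu_i(p)\mathbb 1(u\le p),\quad \sum_p\mu_i(p)\le o_i,\quad \sum_p p\,\mu_i(p)=\langle a_i\rangle,\quad \sum_i\langle a_i\rangle\le m. \tag{1}$$

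If the reports are the rounded quantiles under scores $f=(f_1,\dots,f_K)$, the expected net reward is

$$V(f,z)=\sum_i\Big(\mathbb E\big[a_i(U_i^{f_i}(X_i))\,Y_i\big]-o_ic_i\Big).$$

A *planner* solves the offline problem with known values. Given real numbers $w_i(p)$ and $c_i'$, it returns a report policy maximizing $\sum_i(\langle w_ia_i\rangle-o_ic_i')$, together with its profile. Backward induction is a polynomial-time planner for the prophet protocol. For Pandora's box, one examines all arms of nonpositive cost and then applies Weitzman's rule [3].

**Theorem 1** *(a) If $z^*$ maximizes $V(f^*,\cdot)$ over $\mathcal Z$, then $V(f^*,z^*)\ge r^*-K/T$.*

*(b) Any linear function can be maximized over $\mathcal Z$ with one planner call.*

*Proof:* (a) Take any policy. Let $o_i$ be its probability of examining arm $i$, and $b_i(x)$ its probability of committing to arm $i$ given $X_i=x$. By independence, its expected net reward is $\sum_i(\mathbb E[b_i(X_i)q_i(X_i)]-o_ic_i)$.

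The rounded quantile under $f_i^*$ divides the statuses of arm $i$ into $T$ equally likely cells. Define a report policy that, on report $p$, draws a status from $\nu_i$ conditioned on cell $p$ and passes it to the original policy. It has the same $o_i$, and $a_i(p)$ is the average of $b_i$ over cell $p$. The oscillations of $q_i$ over the cells sum to at most one, so this loses at most $1/T$ per arm.

Relabeling the reports of arm $i$ permutes the entries of $a_i$ and leaves the rest of the profile unchanged. The cell means of $q_i$ are nonincreasing, so sorting each $a_i$ into nonincreasing order cannot lower the value.

(b) Replace each $w_i$ by the slopes $\bar w_i$ of the least concave majorant of its partial sums. By (1), $\langle w_ia_i\rangle\le\langle\bar w_ia_i\rangle$ on $\mathcal Z$, with equality when $a_i$ is constant on each level set of $\bar w_i$. Call the planner with $\bar w$. Sort each resulting $a_i$, and then average it over the level sets of $\bar w_i$ by random relabeling. Neither operation lowers the objective for $\bar w$, and the result lies in $\mathcal Z$ and attains equality. ∎

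By (1), $V$ involves the curves only through the partial integrals $\mathbb E[Y_i\mathbb 1(U_i\le p)]$. These can be estimated at the rate $n^{-1/2}$, so the curves themselves need not be learned accurately.

## IV. Online Algorithm

### A. Online Algorithm

The true quantiles are unknown, so we report ranks. We describe the construction for general scores, since Section V also uses it.

A *run* is a block of consecutive steps. For each arm, the agent keeps a *pool* of the statuses examined earlier in the run. In each step it independently draws a pair $(f,z)\in\mathcal F^K\times\mathcal Z$ and follows a report policy with profile $z$. The distribution of the pair may depend on the step, but it is fixed before the run.

Let $N_{i,t}-1$ be the size of the pool of arm $i$. Let $k\in[N_{i,t}]$ be the rank of $X_{i,t}$ under $f_i$ among the pool and itself, with rank 1 the highest. The report is

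$$P_{i,t}=\frac{k-\xi_{i,t}}{N_{i,t}}\quad\text{rounded up to }\mathbb G, \tag{2}$$

where the $\xi_{i,t}$ are independent and uniform on $[0,1)$. In the analysis, (2) also defines $P_{i,t}$ when arm $i$ is not examined.

Now consider the scalar case. We drop $f$ from the notation and write $U_{i,t}$ for the quantile of $X_{i,t}$. Epoch $e$ is a run of $n_e=2^e$ steps with a single profile. Its parameters are

$$\eta_e=\min\Big\{1,\ \Lambda\sqrt{K/(mn_e)}\Big\},\qquad \gamma_e=\frac{\Lambda}{n_e\eta_e}.$$

Suppose an epoch has been played with profile $z$ and parameters $n,\eta,\gamma$. With sums over its steps, we estimate the value of any $z'\in\mathcal Z$ by

$$\widehat V(z')=\sum_i\Bigg[\frac1n\sum_t\frac{A_{i,t}Y_{i,t}\,a_i'(P_{i,t})}{a_i(P_{i,t})+\gamma/P_{i,t}}-o_i'\big(\bar c_i+3\gamma\rho_i\big)\Bigg], \tag{3}$$

where

$$\bar c_i=\frac{(1+\eta)\sum_tI_{i,t}C_{i,t}+3\Lambda/\eta}{no_i+1},\qquad \rho_i=\sum_t\frac1{N_{i,t}}.$$

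This estimate is linear in $z'$ and deliberately pessimistic. Exploration comes from the concave function

$$B(z)=\sum_i\Big[\Lambda\ln(o_i+1/T)+\big\langle p^{-1}\ln(a_i(p)+1/T)\big\rangle\Big].$$

Its two terms encourage the two levels of feedback. The weight $1/p$ directs exploration toward each arm's best statuses, and its average is only $\langle1/p\rangle\le1+\ln T$.

**Algorithm 1** Rank-Barrier

> **Initialization:** $\widehat V_{-1}\equiv0$.
>
> **for** $e=0,1,\dots$, until $T$ steps have been played, **do**
>
> 1. Set $F=\widehat V_{e-1}+14\gamma_eB$. Find $z_e\in\mathcal Z$ with $\nabla F(z_e)\cdot(z-z_e)\le1/T$ for all $z\in\mathcal Z$.
> 2. Empty the pools and play $z_e$ for $n_e$ steps with the reports (2).
> 3. Form $\widehat V_e$ by (3).

Step 1 can be solved by the Frank–Wolfe method. For a concave function with $\beta$-Lipschitz gradient on a compact convex set of diameter $L$, it reaches the stated condition after $O(\beta L^2T)$ linear maximizations [20, Theorem 2]. Here $\beta$ and $L$ are polynomial in $K$ and $T$. By Theorem 1(b), polynomially many planner calls suffice. The output is an explicit mixture of report policies.

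### B. Regret Upper Bound

**Theorem 2** *In the scalar case, for every protocol, Algorithm 1 satisfies*

$$R(T)=O\Big(\sqrt{mKT}\,\log(KT)+K\log^3(KT)\Big).$$

The proof has three parts. Part I shows that the selection probabilities in a run are exactly those of the profile, and that reports are close to quantiles. Part II bounds the error of $\widehat V$. Part III cancels the remaining bias against the exploration term.

**Part I: Analyzing the reports.** In Parts I and II we condition on everything before the current run. Let $\mathcal H_{i,t}$ be generated by the following data from the steps of the run before $t$: the drawn pairs, the policies' coin flips, the $\xi$'s, the actions, the observed ranks, and the triples of arm $i$. The first lemma holds for general scores.

**Lemma 1** *Let $(f,z)$ be the pair drawn in step $t$ of a run.*

*(a) Given this pair, $P_{i,t}$ is uniform on $\mathbb G$.*

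*(b) Given this pair, $\mathcal H_{i,t}$, $\xi_{i,t}$ and all triples of arm $i$ in the run, $I_{i,t}$ has mean $o_i$ and $A_{i,t}$ has mean $a_i(P_{i,t})$.*

*Proof:* Fix the pairs drawn up to step $t$, and the coin flips and $\xi$'s of the earlier steps. Call the list of earlier actions and observed ranks the *transcript*. Each action is determined by the ranks observed before it. Hence a possible transcript occurs exactly when, for each arm $j$, the statuses at the steps where this transcript examines $j$ produce the listed ranks. This is an intersection of $K$ events, each concerning a different arm. So the arms remain independent given the transcript.

Consider the statuses of arm $j$ at those fixed steps and at step $t$, and let $N$ be their number. Before conditioning they are i.i.d. Given their unordered set, all $N!$ arrival orders are equally likely. The map from arrival orders to rank sequences in $[1]\times\dots\times[N]$ is a bijection: the last rank identifies the last arrival, which we remove before repeating. This decoding works even when the scores change between steps. Thus the last rank is uniform given the earlier ones.

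By (2), the reports of step $t$ are therefore independent and uniform given the transcript, which proves (a). The reports of the arms $j\ne i$ remain so after further conditioning on all variables of arm $i$. Part (b) now follows from the definition of a profile. ∎

By (b), the indicators $I_{i,t}$ are independent over $t$ and independent of the triples of arm $i$. Given the steps in which an arm is examined, its examined triples are therefore i.i.d. with the original law.

We use the following Chernoff bound. If $Z$ is a sum of independent $[0,1]$-valued variables and $0<\eta\le1$, then with probability at least $1-e^{-\Lambda}$,

$$\mathbb EZ\le(1+\eta)Z+2\Lambda/\eta. \tag{4}$$

This follows from $\mathbb Ee^{-\eta Z}\le e^{-(\eta-\eta^2/2)\mathbb EZ}$ and $(1+\eta)(1-\eta/2)\ge1$.

Fix an epoch of Algorithm 1 with profile $z$, and drop the epoch index. Note that $n\le T$, $\gamma\ge1/T$ and $\eta m\ge1/T$.

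**Lemma 2** *For each arm $i$, the following hold.*

*(a) With probability at least $1-T^2e^{-\Lambda}$, for all steps $t$ and all $p\in\mathbb G$,*

$$\mathbb P[P_{i,t}\le p<U_{i,t}\mid\mathcal H_{i,t}]\le\eta p+\frac{3\Lambda}{\eta N_{i,t}}.$$

*(b) For every $z'\in\mathcal Z$ fixed before the epoch,*

$$\mathbb E\big[(a_i'(U_{i,t})-a_i'(P_{i,t}))Y_{i,t}\big]\le\eta\langle a_i'\rangle+\frac{3\Lambda o_i'}{\eta}\,\mathbb E\frac1{N_{i,t}}+T^2e^{-\Lambda}.$$

*(c) $\mathbb E\rho_i\le\Lambda/(o_i+1/T)$.*

*Proof:* (a) Fix $t$ and $p$, and condition on $N=N_{i,t}$. Put $u=(1+\eta)p+3\Lambda/(\eta N)$; we may assume $u<1$. Let $Z$ count the pool members with quantile at most $u$. Then

$$\mathbb EZ\ge Nu-1\ge(1+\eta)pN+2\Lambda/\eta,$$

so (4) gives $Z\ge pN$ with probability at least $1-e^{-\Lambda}$. For such a pool, $U_{i,t}>u$ forces $P_{i,t}>p$. Since $U_{i,t}$ is uniform given $\mathcal H_{i,t}$, the conditional probability in (a) is at most $u-p$. Take a union bound over $t$ and $p$.

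(b) The events $\{P_{i,t}\le p\}$ and $\{U_{i,t}\le p\}$ both have probability $p$. Hence

$$\mathbb P[U_{i,t}\le p<P_{i,t}]=\mathbb P[P_{i,t}\le p<U_{i,t}].$$

Bound the right side by (a), and sum against the weights in (1).

(c) At the $s$-th step of the epoch, $N_{i,t}-1$ is Binomial$(s-1,o_i)$. Therefore

$$\mathbb E[1/N_{i,t}]\le\min\{1,\,1/(so_i)\}. \tag{5}$$

Summing gives $\mathbb E\rho_i\le\min\{T,(1+\ln T)/o_i\}\le\Lambda/(o_i+1/T)$. ∎

**Part II: Analyzing $\widehat V$.** The next lemma is a version of Neu's inequality [17].

**Lemma 3** *Let $(\mathcal H_t)$ be a filtration. Let $A_t\in\{0,1\}$ and $\alpha_t,W_t\in[0,1]$ be $\mathcal H_{t+1}$-measurable, with $\mathbb E[A_t\mid\mathcal H_t,\alpha_t,W_t]=\alpha_t$. For fixed $\lambda,s>0$, with probability at least $1-e^{-s}$,*

$$\sum_{t=1}^n\frac{A_tW_t}{\alpha_t+\lambda}\le\sum_{t=1}^n\mathbb E[W_t\mid\mathcal H_t]+\frac s\lambda .$$

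*Proof:* Put $x=\lambda A_tW_t/\alpha_t$, with $0/0=0$. Then

$$\frac{\lambda A_tW_t}{\alpha_t+\lambda}\le \frac{x}{1+x}\le\ln(1+x),\qquad \mathbb E[1+x\mid\mathcal H_t]\le e^{\lambda\mathbb E[W_t\mid\mathcal H_t]}.$$

Apply Markov's inequality to the resulting exponential supermartingale. ∎

The following quantity measures how poorly $z$ explores what $z^*$ uses:

$$D(z)=\nabla B(z)\cdot z^*=\sum_i\Bigg[\frac{\Lambda o_i^*}{o_i+1/T}+\Big\langle\frac{a_i^*(p)}{p\,(a_i(p)+1/T)}\Big\rangle\Bigg]\ge0.$$

**Lemma 4** *We have*

$$\mathbb E\max_{z'\in\mathcal Z}\big(\widehat V(z')-V(z')\big)\le3\eta m,\qquad V(z^*)-\mathbb E\widehat V(z^*)\le3\eta m+7\gamma D(z).$$

*Proof:* Fix $i$ and $p\in\mathbb G$. By Lemma 1, we may apply Lemma 3 with

$$\alpha_t=a_i(P_{i,t}),\quad W_t=Y_{i,t}\mathbb 1(P_{i,t}\le p),\quad \lambda=\gamma/p,\quad s=\Lambda.$$

Whenever $W_t>0$ we have $\gamma/P_{i,t}\ge\lambda$. Also $s/(n\lambda)=\eta p$. Together with Lemma 2(a), this gives

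$$\frac1n\sum_t\frac{A_{i,t}Y_{i,t}\mathbb 1(P_{i,t}\le p)}{a_i(P_{i,t})+\gamma/P_{i,t}}\le\mathbb E[Y_i\mathbb 1(U_i\le p)]+2\eta p+3\gamma\rho_i .$$

The variables $I_{i,t}C_{i,t}$ are independent with mean $o_ic_i$, so (4) gives $\bar c_i\ge c_i$.

These bounds hold for all $i$ and $p$ with probability at least $1-3KT^2e^{-\Lambda}$. Summing them against the weights in (1) gives $\widehat V(z')\le V(z')+2\eta m$ for every $z'\in\mathcal Z$. Since $\widehat V-V\le2KT$ always, the failure event contributes at most $1/T\le\eta m$. This proves the first claim.

For the second claim, Lemma 1 gives

$$\mathbb E\frac{A_{i,t}Y_{i,t}a_i^*(P_{i,t})}{a_i(P_{i,t})+\gamma/P_{i,t}}\ge\mathbb E[Y_{i,t}a_i^*(P_{i,t})]-\gamma\Big\langle\frac{a_i^*(p)}{p\,(a_i(p)+1/T)}\Big\rangle .$$

Average over $t$ and sum over $i$. Write $H=\gamma\Lambda\sum_io_i^*/(o_i+1/T)$. Three further losses occur.

- By Lemma 2(b) and (c), replacing $P_{i,t}$ by $U_{i,t}$ loses at most $2\eta m+3H$.
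- By Lemma 2(c), the penalties $3\gamma o_i^*\rho_i$ have total mean at most $3H$.
- We have $\mathbb E\bar c_i\le(1+\eta)c_i+3\gamma/(o_i+1/T)$. The empty sequence is allowed, so $V(z^*)\ge0$ and $\sum_io_i^*c_i\le m$. The cost estimates therefore lose at most $\eta m+H$.

Adding these losses proves the claim. ∎

**Part III: Combining the epochs.** Let $\Delta_e=V(z^*)-\mathbb EV(z_e)\ge0$ and $J_e=n_e\gamma_e\mathbb ED(z_e)\ge0$. Since $\nabla B(z)\cdot z\le2K\Lambda$, step 1 of the algorithm gives

$$\widehat V_{e-1}(z^*)-\widehat V_{e-1}(z_e)\le14\gamma_e\big(2K\Lambda-D(z_e)\big)+1/T. \tag{6}$$

The choice of parameters ensures that

$$n_e\eta_em\le\Lambda\sqrt{mKn_e},\qquad n_e\gamma_eK\Lambda=K\Lambda^2/\eta_e\le\Lambda\sqrt{mKn_e}+K\Lambda^2=:b_e.$$

Add (6) for epoch $e+1$ to both bounds of Lemma 4 for epoch $e$. Take expectations and multiply by $n_{e+1}=2n_e$ to obtain

$$n_{e+1}\Delta_{e+1}\le14J_e-14J_{e+1}+O(b_e).$$

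For $e=0$, (6) gives $J_0=O(K\Lambda^2)$, and $\Delta_0\le2K$. Telescoping yields

$$\sum_en_e\Delta_e=O\Big(\sum_eb_e\Big)=O\big(\Lambda\sqrt{mKT}+K\Lambda^3\big).$$

It remains to compare $V(z_e)$ with the reward actually earned. By Lemma 1, a step played with profile $z$ has expected net reward $\sum_i(\mathbb E[a_i(P_{i,t})Y_{i,t}]-o_ic_i)$. By Lemma 2(b) and (c), the total shortfall from $V(z_e)$ over any initial part of epoch $e$ is at most

$$2n_e\eta_em+3K\Lambda^2/\eta_e=O(b_e).$$

Finally, Theorem 1(a) gives $Tr^*\le TV(z^*)+K$. This proves Theorem 2. ∎

**Remark:** Monotonicity of the curves was used only in the last line. For arbitrary curves, the same bound holds against every policy whose probability of committing to each arm is nondecreasing in that arm's status. Indeed, cell averaging maps such a policy into $\mathcal Z$ and loses at most $1/T$ per arm. This covers every ordered list with arm-specific thresholds.

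### C. Regret Lower Bound

The matching bound follows from the classical one for bandits.

**Theorem 3** *Let $K\ge2m$ and $T\ge K/m$. There is a protocol under which every algorithm has $R(T)=\Omega(\sqrt{mKT})$ on some scalar instance. For $m=1$, this holds for the protocol of [1], the prophet protocol and Pandora's box.*

*Proof:* Take zero costs and constant statuses. Form $m$ groups of $k=\lfloor K/m\rfloor$ arms, and allow one commitment per group. For $T\ge k\ge2$, there is a prior on Bernoulli $k$-armed bandits under which every algorithm has expected regret $\Omega(\sqrt{kT})$ against the best mean [21, proof of Theorem 5.1]. Draw the groups independently from this prior. For any one group, the other groups amount to independent randomization, and declining to commit does not help. Sum over the groups. For $m=1$, each of the three named protocols reduces to this bandit problem. ∎

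**Remark:** Independence across arms cannot be dropped, as [11] shows for additive noise. For binary outcomes, let two free arms share a status uniform on $[M]$, where $M=\lceil T^{1/3}\rceil$, and let the agent select one of them. At status $j$ both succeed with probability $\frac14+\frac{j-1}{2M}$, except that one arm, chosen by a fair coin for each $j$, gains $\varepsilon=1/(8M)$. Both curves are nondecreasing. Flipping one coin changes the law of the observations by a KL divergence of at most $6\varepsilon^2T/M<0.1$. By Pinsker's inequality, every algorithm misses the better arm with probability at least $1/3$ in each step. Its regret is therefore $\Omega(T^{2/3})$.

## V. Unknown Scores

A measurement often has several components, such as signal power, interference and load, and the right way to combine them is unknown. We now allow any status space. We assume that the sets $\{f>s\}$, for $f\in\mathcal F$ and $s\in\mathbb R$, have VC dimension at most $d$, where $d\ge1$, under the usual measurability conventions. Linear scores on $\mathbb R^{d-1}$ are one example.

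### A. Online Algorithm

The agent now plays finitely supported distributions $Q$ over pairs $(f,z)$. Write $\mathbb E_Q$ for the average over the pair, and set $o_i(Q)=\mathbb E_Qo_i$ and $V(Q)=\mathbb E_QV(f,z)$.

Epoch $e\ge1$ is one run of $2n_e$ steps, with $n_e=2^e$. Its first half plays $Q_{e-1}$, to fill the pools, and its second half plays $Q_e$. Set

$$\gamma_e=\sqrt{d\Lambda/n_e},\qquad \delta_{i,e}=\frac{50\gamma_e}{o_i(Q_e)+1/T}.$$

From the examinations in the second half, form the empirical status law $\hat\nu_{i,e}$, its quantiles $\hat U_{i,e}^f$, and the sample mean cost $\hat c_{i,e}$. If there are none, use an arbitrary point mass and cost zero. Define the conservative selection probability

$$h_{i,e}^Q(x)=\mathbb E_Q\,a_i\big(\hat U^{f_i}_{i,e}(x)+2\delta_{i,e}\big).$$

For a step $t$ of the second half, let $P_{i,t}^{f_i}$ be the report (2) under score $f_i$, and put $\alpha_{i,t}=\mathbb E_{Q_e}a_i(P_{i,t}^{f_i})$. The agent can compute $\alpha_{i,t}$ whenever it examines arm $i$. By Lemma 1, it is the exact conditional probability of commitment. With $t$ ranging over the second half, define

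$$\widehat V_e(Q)=\sum_i\Bigg[\frac1{n_e}\sum_t\frac{A_{i,t}Y_{i,t}\,h_{i,e}^Q(X_{i,t})}{\alpha_{i,t}+\gamma_e}-o_i(Q)\big(\hat c_{i,e}+\delta_{i,e}\big)\Bigg],$$

$$B_e(Q)=\sum_i\Big[\ln\big(o_i(Q)+1/T\big)+\int\ln\big(h_{i,e}^Q+\gamma_{e+1}\big)\,d\hat\nu_{i,e}\Big].$$

**Algorithm 2** Rank-Barrier with Unknown Scores

> **Initialization:** Let $Q_0=Q_1$ maximize $\sum_i\ln(o_i(Q)+1/T)$.
>
> **for** $e=1,2,\dots$, until $T$ steps have been played, **do**
>
> 1. Empty the pools. Play $Q_{e-1}$ for $n_e$ steps, then $Q_e$ for $n_e$ steps.
> 2. Let $Q_{e+1}$ maximize $\widehat V_e+1700\,\gamma_{e+1}B_e$.

Scores enter the objective only through their orders on finite samples. Step 2 is thus a concave maximization over a polytope, and a maximizer exists. We make no efficiency claim for this step.

### B. Regret Upper Bound

**Theorem 4** *For every protocol, Algorithm 2 satisfies $R(T)=O\big(K\sqrt{dT\log(KT)}\big)$.*

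**Part I: Uniform estimates.** Let $\mathcal S$ be the class of upper sets of the orders $\succeq_f$, including the empty set. On $N$ points, such a set is determined by two superlevel sets of $f$ and a tag threshold. By Sauer's lemma, $\mathcal S$ has at most $(N+1)^{3d}$ traces on $N$ points.

We use the relative VC inequality [22, Theorem 5.1]. Suppose a class has at most $\Pi$ traces on any $2N$ points, and $\hat\nu$ is the empirical law of $N$ i.i.d. draws from $\nu$. Then with probability at least $1-e^{-s}$, every set $S$ in the class satisfies

$$|\nu(S)-\hat\nu(S)|\le2\sqrt{\max\{\nu(S),\hat\nu(S)\}\,\frac{\ln(8\Pi)+s}{N}}. \tag{7}$$

In particular, $\nu(S)\le2\hat\nu(S)+4(\ln(8\Pi)+s)/N$.

Let $Q^*$ be the point mass at $(f^*,z^*)$, and write $h^*=h^{Q^*}$. We treat $e=0$ as a completed epoch without data. Then $\delta_{i,0}\ge1$ and $h_{i,0}^Q\equiv0$.

**Lemma 5** *With probability $1-O(KT^2e^{-\Lambda})$, the following hold for every completed epoch $e$, arm $i$ and distribution $Q$. We drop the indices $i,e$ and put $g=\gamma_{e+1}$.*

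*(a) $|\hat c-c|\le\delta$, and $\mathbb E_Qa(U^f(x)+3\delta)\le h^Q(x)\le\mathbb E_Qa(U^f(x)+\delta)$ for all $x$.*

*(b) $\alpha_t\ge h^{Q_{e+1}}(X_t)$ throughout the second half of epoch $e+1$.*

*(c) $\displaystyle\int\frac{g\,h^*}{h^Q+g}\,d\nu\le2\int\frac{g\,h^*}{h^Q+g}\,d\hat\nu+3o^*\delta$.*

*(d) If $e\ge1$, then $\displaystyle\frac1n\sum_t\frac{A_tY_th^Q(X_t)}{\alpha_t+\gamma}\le\int h^Qq\,d\nu+6\gamma$.*

*Proof:* If $\delta\ge1$, then $h^Q\equiv0$ and all claims are immediate. Suppose $\delta<1$. Then $o(Q_e)\ge1/T$ and $\gamma\le\delta/25$. So $n$ steps of $Q_e$ examine the arm at least $25d\Lambda/(\gamma\delta)$ times in expectation. By a Chernoff bound, with probability at least $1-2e^{-\Lambda}$, both the sample behind $\hat\nu$ and the pool at the midpoint of epoch $e+1$ have size at least

$$N_0=\frac{12d\Lambda}{\gamma\delta}\ge\frac{300d\Lambda}{\delta^2}.$$

By Lemma 1, these samples and all later pools are i.i.d. given their sizes.

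*Claims (a) and (b).* Apply (7) to $\mathcal S$ with $s=\Lambda$. In the sample, and in each pool of the second half of epoch $e+1$, all empirical quantiles are then within $\delta/2$ of the true ones. Together with Hoeffding's inequality for the costs, this gives (a).

Before rounding, the report (2) is within $1/N_t\le\delta/2$ of the pool's empirical quantile. Hence $a(P_t^f)\ge a(U^f(X_t)+\delta)$ for every pair $(f,z)$. Now (b) follows from (a).

*Claim (c).* Apply (7), with $s=(k+1)\Lambda$, to the sets $S=S_0\setminus(S_1\cup\dots\cup S_k)$ with all $S_j\in\mathcal S$. For this class, $\ln(8\Pi)+s\le3(k+1)d\Lambda$. So, simultaneously for all $k\ge0$ and all such sets,

$$\nu(S)\le2\hat\nu(S)+(k+1)\gamma\delta\,\mathbb 1(S_0\ne\emptyset). \tag{8}$$

Each $h^Q(x)$ is the probability that $x$ lies in a random member of $\mathcal S$. To see this, draw $(f,z)\sim Q$ and a uniform $v\in(0,1)$, and take $\{x:a(\hat U^f(x)+2\delta)>v\}$.

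Draw $S_0$ in this way from $Q^*$, and $S_1,S_2,\dots$ from $Q$. Draw $k\ge0$ with probability $g(1+g)^{-k-1}$. All draws are independent. Then

$$\mathbb P[x\in S]=h^*(x)\,\mathbb E\big(1-h^Q(x)\big)^k=\frac{g\,h^*(x)}{h^Q(x)+g}.$$

Moreover, $\mathbb P[S_0\ne\emptyset]\le o^*$ and $\gamma\,\mathbb E[k+1]=\gamma+\sqrt2\le3$. Averaging (8) proves (c).

*Claim (d).* Condition on all triples of the arm in the run, as Lemma 1(b) permits. The sequences $W_t=Y_t\mathbb 1(X_t\in S)$, for $S\in\mathcal S$, are then deterministic, and there are at most $e^{d\Lambda}$ of them. Lemma 3 with $\lambda=\gamma$ and $s=2d\Lambda$, followed by a union bound, gives

$$\frac1n\sum_t\frac{A_tW_t}{\alpha_t+\gamma}\le\frac1n\sum_tW_t+2\gamma\qquad\text{for all }S\in\mathcal S.$$

Next apply (7) to the i.i.d. pairs $(X_t,Y_t)$ and the sets $S\times(y,1]$, with $s=\Lambda$. Integrating over $y\in[0,1]$ gives $\frac1n\sum_tW_t\le\int_Sq\,d\nu+4\gamma$ for all $S\in\mathcal S$. Average over the random set that represents $h^Q$. ∎

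**Part II: Analyzing $\widehat V_e$.** When the event of Lemma 5 fails, the inequalities below are off by at most $O(KT)$. By the choice of $\Lambda$, this adds $O(1)$ to the regret in total, and we omit these terms.

Claims (a) and (d) give

$$\widehat V_e(Q)\le V(Q)+6K\gamma_e\qquad\text{for all }Q. \tag{9}$$

Define

$$D_e=\sum_i\Bigg[\frac{o_i^*}{o_i(Q_e)+1/T}+\int\frac{h^*_{i,e-1}}{h^{Q_e}_{i,e-1}+\gamma_e}\,d\hat\nu_{i,e-1}\Bigg],$$

with the integrals omitted for $e=0$. First-order optimality in the direction of $Q^*$ gives $D_0=D_1\le K$ and, for $e\ge1$,

$$\widehat V_e(Q^*)-\widehat V_e(Q_{e+1})\le1700\,\gamma_{e+1}(2K-D_{e+1}). \tag{10}$$

We now bound $\mathbb E\widehat V_e(Q^*)$ from below. Fix an arm, drop its index, and let $U$ be its quantile under $f^*$. By (1), for every constant $\theta\ge0$,

$$\mathbb E[a^*(U)-a^*(U+\theta)]\le o^*\theta. \tag{11}$$

By (a), $h_e^*\ge a^*(U+3\delta_e)$, and the right side is a function fixed before epoch $e$. Lemma 1 and (11) therefore give

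$$\mathbb E\frac{A_tY_th_e^*(X_t)}{\alpha_t+\gamma_e}\ge\mathbb E[Ya^*(U)]-3o^*\mathbb E\delta_e-\mathbb E\frac{\gamma_e\,a^*(U(X_t))}{\alpha_t+\gamma_e}.$$

To bound the last term, apply Lemma 5 to epoch $e-1$.

1. By (b), replace $\alpha_t$ by $h^{Q_e}_{e-1}(X_t)$. Since $X_t$ is independent of earlier epochs, the term becomes an expected $\nu$-integral.
2. By (a) and (11), replace $a^*(U)$ by $h^*_{e-1}$ at a cost of $3o^*\delta_{e-1}$.
3. By (c), pass from $\nu$ to $\hat\nu_{e-1}$.

The last term is thus at most

$$\mathbb E\Bigg[6o^*\delta_{e-1}+2\gamma_e\int\frac{h_{e-1}^*}{h_{e-1}^{Q_e}+\gamma_e}\,d\hat\nu_{e-1}\Bigg].$$

By (a), the cost term loses at most $2o^*\delta_e$. Summing over the arms and substituting the definition of $\delta$ yields

$$V(Q^*)-\mathbb E\widehat V_e(Q^*)\le250\,\gamma_e\mathbb ED_e+300\,\gamma_{e-1}\mathbb ED_{e-1}. \tag{12}$$

**Part III: Combining the epochs.** Let $\Delta_e=r^*-\mathbb EV(Q_e)\ge0$ and $J_e=n_e\gamma_e\mathbb ED_e$. Theorem 1(a), (9), (10) and (12) give, for $e\ge1$,

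$$n_{e+1}\Delta_{e+1}\le500J_e+1200J_{e-1}-1700J_{e+1}+O\big(K\sqrt{d\Lambda n_e}\big).$$

The $J$-terms sum to at most $1700(J_0+J_1)=O(K\sqrt{d\Lambda})$. Also $\Delta_0,\Delta_1\le2K$. Hence $\sum_en_e\Delta_e=O(K\sqrt{d\Lambda T})$.

Finally, consider the $s$-th step of a half-epoch that plays $Q$, and condition on the drawn pair. Let $\epsilon_i$ be $1/N_{i,t}$ plus the largest error of the pool's empirical quantiles under $f_i$, with $\epsilon_i=1$ for an empty pool. Then $a_i(P_{i,t})\ge a_i(U_i^{f_i}(X_{i,t})+\epsilon_i)$, and $X_{i,t}$ is independent of $\epsilon_i$. As in (11), using ranks in place of quantiles loses at most $o_i\mathbb E\epsilon_i$ on arm $i$.

The pool is independent of the drawn pair, and its size dominates a Binomial$(s-1,o_i(Q))$ variable. The Dvoretzky–Kiefer–Wolfowitz inequality, Jensen's inequality and (5) give $\mathbb E\epsilon_i=O\big((s\,o_i(Q))^{-1/2}\big)$. After averaging over the pair, the loss is $O(s^{-1/2})$ per arm. Therefore

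$$R(T)\le\sum_{e\ge1}\Big[n_e(\Delta_{e-1}+\Delta_e)+O\big(K\sqrt{n_e}\big)\Big]=O\big(K\sqrt{d\Lambda T}\big).$$

This proves Theorem 4. ∎

### C. Regret Lower Bound

The linear dependence on $K$ is necessary even with free examinations and a single commitment.

**Theorem 5** *Let $\mathcal F$ be the linear scores on $\mathbb R^{2\ell}$, so that $d=2\ell+1$. Let $K\ge8$ and $T\ge\ell K^2$. Under the Pandora's box protocol with zero costs, every algorithm has $R(T)\ge K\sqrt{\ell T}/144$ on some instance.*

*Proof:* Split $\mathbb R^{2\ell}$ into $\ell$ orthogonal planes. In plane $b$, choose distinct unit vectors $x_{b,1},\dots,x_{b,K}$. Every status is uniform on these $\ell K$ points.

Independently for each arm $i$ and plane $b$, let $\theta_{ib}=0$ with probability $1/2$, and otherwise let $\theta_{ib}$ be uniform on $[K]$. Call $x_{b,j}$ *good* for arm $i$ if $\theta_{ib}=j$. Outcomes are Bernoulli, with mean $1/2+\varepsilon$ at good statuses and $1/2$ elsewhere, where $\varepsilon=K\sqrt{\ell/T}/12\le1/12$.

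If $w_i$ is the sum of the good vectors of arm $i$, then $q_i(x)=\frac12+\varepsilon\mathbb 1(w_i\cdot x\ge1)$. So Assumption 1 holds.

Under this prior, each arm shows a good status independently with probability $1/(2K)$. Hence

$$\mathbb Er^*\ge\tfrac12+\varepsilon(1-e^{-1/2})\ge\tfrac12+\tfrac\varepsilon3.$$

Let $n_{ibj}$ count the steps in which arm $i$ has status $x_{b,j}$. Let $M_{ibj}\le n_{ibj}$ count those in which the agent commits to it. Write $\mathbb E_j$ for expectation given $\theta_{ib}=j$, and put $\mu_{ibj}=\mathbb E_0M_{ibj}$. Since $\mu_{ibj}\le2\mathbb EM_{ibj}$, we have $\sum_{i,b,j}\mu_{ibj}\le2T$.

Condition on all statuses and on the other coordinates of $\theta$. The KL divergence from the law under $\theta_{ib}=0$ to the law under $\theta_{ib}=j$ is then at most $4\varepsilon^2\mathbb E_0M_{ibj}$. Pinsker's inequality gives, conditionally,

$$\mathbb E_jM_{ibj}\le\mathbb E_0M_{ibj}+n_{ibj}\,\varepsilon\sqrt{2\,\mathbb E_0M_{ibj}}.$$

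Remove the conditioning by the Cauchy–Schwarz inequality, using $\mathbb En_{ibj}^2\le2(T/(\ell K))^2$. The expected number of commitments to good statuses is then

$$\frac1{2K}\sum_{i,b,j}\mathbb E_jM_{ibj}\le\frac1{2K}\sum_{i,b,j}\Big(\mu_{ibj}+\frac{2\varepsilon T}{\ell K}\sqrt{\mu_{ibj}}\Big)\le\frac TK+\varepsilon T\sqrt{\frac{2T}{\ell K^2}}\le\frac T4 .$$

The regret averaged over the prior is therefore at least $\varepsilon T(\frac13-\frac14)=K\sqrt{\ell T}/144$. ∎

## VI. Conclusion

With independent arms, two-level feedback permits square-root regret without a parametric model of the success curves. Up to logarithmic factors, the worst-case rate is $\sqrt{mKT}$ when the agent knows how to order each arm's statuses, and $K\sqrt{dT}$ when it must also learn those orders. Both upper bounds hold for every protocol. They rest on two facts: the value of a policy depends only on partial integrals of the curves, and rank reports make the selection probabilities exactly known.

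The guarantees are worst-case, so they complement the gap-dependent bound of [1] for step curves. An efficient implementation of Algorithm 2 for linear scores remains open.
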